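# The Discrete Rayleigh Ratio Without Flows: Replacing Parametric Cuts by Minimum Degree Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Hochbaum (2013) that the Rayleigh ratio of an undirected graph with nonnegative edge and node weights can be minimized over the nonconstant vectors with entries in $\{-b,1\}$, for any $b\ge 0$, in strongly polynomial time $O(mn\log(n^2/m))$. The proof uses no flows and no parametric search. It rests on the observation that the ratio does not increase when the appropriate side of a cut is replaced by a subset whose cut capacity is no larger. A contraction procedure of Nagamochi, proved here in full, then supplies $2n-2$ cuts that include an optimal one for every $b$ and every choice of node weights. The run time is $O(mn+n^2\log n)$, and no seed nodes are needed.

The variant with two prescribed seed nodes, on directed or undirected graphs, is treated separately by a known flow method. For that variant only the weaker bound $O(n^2m)$ is proved.

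*Subject classifications:* Rayleigh ratio; minimum degree ordering; extreme sets; minimum cut.

*Area:* Optimization.

## 1. Introduction

Normalized cut and several related clustering problems ask for the minimum of a Rayleigh ratio over two-valued vectors that satisfy a balance constraint. Spectral methods keep the balance constraint and give up the two values. Hochbaum (2013) made the opposite choice and showed that the resulting *discrete Rayleigh ratio* problem is solvable within the time bound of one minimum $s,t$-cut computation. Her proof reduces the problem to a parametric minimum cut, and the time bound comes from the theory of parametric flows.

It is shown here that the theorem can be proved without that theory. Once the balance constraint is gone, the denominator of the ratio always favors making one side of the cut smaller. The only sets worth examining are therefore those that cannot be shrunk without increasing their cut capacity. All of them are found by repeatedly deleting nodes of least degree and merging the last two.

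### 1.1. Notation

Let $G=(V,E)$ be a simple undirected graph with $n\ge2$ nodes, $m$ edges, edge weights $w_{ij}\ge0$ and node weights $q_i\ge0$. A missing edge has weight zero. Adding edges of weight zero if necessary, we assume $m\ge n-1$. Logarithms are to base 2.

For $X\subseteq V$ let $\bar X=V\setminus X$ and $q(X)=\sum_{i\in X}q_i$. For disjoint sets $X,Y$ let $C(X,Y)$ be the total weight of the edges between them, and let $c(X)=C(X,\bar X)$. The *degree* of a node is the total weight of its edges. The Laplacian of $G$ is denoted by $\mathcal L$, and $Q$ is the diagonal matrix of the $q_i$.

### 1.2. The Problem

Fix $b\ge0$. Let $\mathbf y$ equal $1$ on $S$ and $-b$ on $\bar S$. Since $\mathbf y^T\mathcal L\mathbf y=\sum_{[i,j]\in E}w_{ij}(y_i-y_j)^2$, the Rayleigh ratio of $\mathbf y$ is

$$
r_b(S)=\frac{\mathbf y^T\mathcal L\mathbf y}{\mathbf y^TQ\mathbf y}=\frac{(1+b)^2\,C(S,\bar S)}{q(S)+b^2q(\bar S)}. \tag{1}
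$$

A ratio with denominator zero is taken to be $+\infty$. The discrete Rayleigh ratio problem, problem (14) of Hochbaum (2013), is

$$
(b\text{-DRR})\qquad \min_{\emptyset\ne S\subsetneq V} r_b(S).
$$

Her theorem states that $b$-DRR is solvable in strongly polynomial time $O(mn\log(n^2/m))$, the bound of Goldberg and Tarjan (1988) for one minimum $s,t$-cut. It also states that a single computation yields a short list of candidates serving all values of $b$.

### 1.3. Previous Work

Hochbaum (2013) linearizes the ratio and represents the linearized problem as a cut problem with monotone capacities. She then invokes a parametric cut algorithm (Gallo et al. 1989, Hochbaum 2008). That last step carries the difficulty. In the version of Gallo et al., it requires the push-relabel analysis, dynamic trees, warm starts, and a recursion that runs two flow computations side by side.

Hochbaum et al. (2025) apply an incremental parametric procedure to ratio problems of this kind. The simplest algorithm we know that finds all breakpoints of a parametric cut within a single-cut bound is that of Beines et al. (2024). It maintains a flow and a shortest path tree in the residual graph, and takes $O(n^2m)$ time.

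To exclude the sets $\emptyset$ and $V$, the flow construction fixes one *seed* node in $S$ and another in $\bar S$. It solves $b$-DRR when the seeds agree with an optimal set, but not in general. For example, take a path $s,t,v$ with edge weights $M>1$ and $1$, unit node weights and $b=1$. The seeds $s,t$ give $M$ times the optimum. Trying $2(n-1)$ seed pairs removes this difficulty at the cost of a factor of $n$. In the proof below it does not arise.

Our tool comes from the study of edge connectivity. A nonempty set $X\subsetneq V$ is *extreme* if $c(Y)>c(X)$ for all nonempty $Y\subsetneq X$ (Luccio and Sami 1969, Watanabe and Nakamura 1987). Nagamochi (2010) showed how to find all extreme sets with minimum degree orderings. **The contraction procedure of §3, and Lemmas 2 and 3 in substance, are his.** The two-case induction in Lemma 2 appears in a more general form in Iwata and Konno (2026). The use of the first separating merge in Lemma 3 is familiar from Stoer and Wagner (1997). Closest in spirit is the work of Goemans and Soto (2013), who use contraction to minimize a symmetric submodular function over a family closed under taking subsets.

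What is new, as far as we know, is the link between extreme sets and the Rayleigh ratio, and the proof that results from it.

### 1.4. Summary of Main Contributions

1. A proof of Hochbaum's theorem for $b$-DRR as defined in §1.2, for all $b$ at once. Its only outside ingredient is a priority queue.
2. A run time of $O(mn+n^2\log n)$, which is never worse than $O(mn\log(n^2/m))$, with no choice of seeds.
3. A list of $2n-2$ candidate cuts that is independent of the node weights as well as of $b$.

### 1.5. Overview and Organization

The monotonicity of the ratio is proved in §2. The algorithm and the main theorem are in §3. These two sections are the entire proof. Section 4 is a supplement on seeds and directed graphs, and §5 concludes.

## 2. The Ratio Favors Smaller Sets

Multiplying the numerator and denominator of (1) by $b^{-2}$ gives

$$
r_b(S)=r_{1/b}(\bar S)\qquad\text{for } b>0. \tag{2}
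$$

It therefore suffices to consider $b\le1$.

**Lemma 1.** *Let $0\le b\le1$. If $B\subseteq T$ and $c(B)\le c(T)$, then $r_b(\bar B)\le r_b(\bar T)$.*

*Proof.* By (1),

$$
r_b(\bar T)=\frac{(1+b)^2\,c(T)}{q(V)-(1-b^2)\,q(T)}.
$$

The numerator and denominator are nonnegative. Replacing $T$ by $B$ does not increase the numerator and does not decrease the denominator. Q.E.D.

## 3. The Contraction Algorithm Solving the Discrete Rayleigh Ratio Problem

To *peel* a graph is to delete a node of least degree in the remaining graph, repeatedly, until two nodes are left. Ties are broken arbitrarily.

**Lemma 2 (Nagamochi 2010).** *Let $u,v$ be the nodes left by peeling an undirected graph $H$ with nonnegative edge weights. Every node set $X$ containing exactly one of $u,v$ contains a node whose degree in $H$ is at most $C(X,\bar X)$.*

*Proof.* We use induction on the number of nodes. With two nodes, $X$ is a single node and equality holds. Otherwise let $z$ be the first node deleted. The remaining deletions peel $H-z$ and leave $u,v$.

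Suppose $z\notin X$. By induction, some $x\in X$ has degree at most $C(X,\bar X\setminus\{z\})$ in $H-z$. Restoring $z$ adds $w_{xz}\le C(X,\{z\})$ to this degree. So the degree of $x$ in $H$ is at most $C(X,\bar X)$.

Suppose $z\in X$. The preceding case, applied to $\bar X$, gives a node of degree at most $C(\bar X,X)=C(X,\bar X)$. Since $z$ has least degree in $H$, the same bound holds for $z$. Q.E.D.

The algorithm maintains a partition of $V$ into *blocks*. The blocks are the nodes of a graph $H$ in which the edge between $B$ and $B'$ has weight $C(B,B')$. Thus the degree of a block $B$ in $H$ is $c(B)$.

> **Contraction algorithm.** Start with the $n$ singletons as blocks. While there is more than one block, peel a copy of $H$ and merge the two blocks that are left.

Let $\mathcal B$ consist of all blocks that ever occur, other than $V$. There are $n-1$ merges and the last produces $V$, so $|\mathcal B|=2n-2$.

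**Lemma 3.** *Every nonempty $T\subsetneq V$ contains a set $B\in\mathcal B$ with $c(B)\le c(T)$.*

*Proof.* The set $T$ is a union of blocks at the start, but not at the end. Consider the first merge of a block inside $T$ with a block outside $T$. Just before this merge, $T$ corresponds to a set of nodes of $H$ that has cut capacity $c(T)$ and contains exactly one of the two nodes left by peeling. By Lemma 2, some block $B\subseteq T$ has degree $c(B)\le c(T)$. Q.E.D.

**Theorem 1.** *Let $G$ be an undirected graph with nonnegative edge weights. The family $\mathcal B$ is computed from the edge weights alone in $O(mn+n^2\log n)$ time. For all nonnegative node weights and all $b\ge0$, the optimal value of $b$-DRR is*

$$
\min_{B\in\mathcal B}r_b(\bar B)\quad\text{if } b\le1,\qquad\qquad \min_{B\in\mathcal B}r_b(B)\quad\text{if } b>1,
$$

*and an optimal set is found with $O(n)$ further operations. In particular, $b$-DRR is solvable in strongly polynomial time $O(mn\log(n^2/m))$.*

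*Proof.* Let $b\le1$ and let $\bar T$ be optimal. Lemma 3 gives $B\in\mathcal B$ with $B\subseteq T$ and $c(B)\le c(T)$. The set $\bar B$ is feasible, and by Lemma 1 it is optimal. The case $b>1$ follows from (2).

The graph $H$ has at most $m$ edges. One peeling takes fewer than $n$ extractions of a minimum and at most $m$ decreases of a key. With a Fibonacci heap these cost $O(\log n)$ and $O(1)$ amortized time each, respectively (Fredman and Tarjan 1987). Merging two nodes and recomputing the degrees takes $O(m+n)$ time. The $n-1$ rounds thus take $O(mn+n^2\log n)$ time, and they record each $c(B)$ as a degree.

Given $q$ and $b$, all the values $q(B)$ are obtained with one addition per merge, and the $2n-2$ ratios are then compared. Every number computed is a sum of edge weights, a sum of node weights, or an expression of fixed size in these and $b$. The algorithm is therefore strongly polynomial.

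Finally, $n\log n=O(m\log(n^2/m))$. If $m\ge n^{3/2}$, then $n\log n=O(m)$ and $\log(n^2/m)\ge1$. If $m<n^{3/2}$, then $\log n\le2\log(n^2/m)$ and $n=O(m)$. Q.E.D.

**Remark 1.** By Lemma 1, for $b\le 1$ an inclusion-minimal set $T$ with $\bar T$ optimal is extreme. Any algorithm for extreme sets can therefore replace the contraction algorithm. For polynomially bounded integer edge weights, Cen et al. (2022, Theorem 1.4 and the proof of Lemma 3.14) find all extreme sets and their capacities by a Monte Carlo algorithm in $O(m\operatorname{polylog}n)$ time. For such weights, the same randomized bound holds for $b$-DRR.

## 4. Seeds and Directed Graphs

Hochbaum's construction also applies when the user prescribes seeds $s\in S$ and $t\notin S$, and when the graph is directed. The seeded problem differs from $b$-DRR: for $b=1$ it is the minimum $s,t$-cut problem itself. Theorem 1 does not cover it.

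For completeness we solve it here, by specializing the method of Beines et al. (2024). The bound obtained is that of one run of the algorithm of Dinitz (1970), which finds a maximum flow in $O(n^2m)$ time. We neither reprove nor simplify the sharper $O(mn\log(n^2/m))$ bound for this variant, which follows from Gallo et al. (1989).

In this section $C(X,Y)$ is the total weight of the arcs from $X$ to $Y$, and $r_b$ is the last expression in (1). An undirected edge is treated as two opposite arcs.

**Theorem 2.** *Given a directed graph with nonnegative arc and node weights and distinct seeds $s,t$, one can find in strongly polynomial time $O(n^2m)$ a list of at most $2n$ sets that contains, for every $b\ge0$, a minimizer of $r_b(S)$ subject to $s\in S$ and $t\notin S$.*

*Proof.* Identity (2) holds if the arcs are reversed on its right side. So the values $b>1$ are handled by a second run, with the arcs reversed and the seeds exchanged. Let $b\le1$. Call $X$ *feasible* if $t\in X$ and $s\notin X$. We must minimize $C(\bar X,X)/g(X)$ over feasible $X$, where $g(X)=q(V)-(1-b^2)q(X)$.

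*Linearization.* For $\mu\ge0$ let $h_\mu(X)=C(\bar X,X)+\mu q(X)$. We shall list, for every $\mu$, a feasible minimizer $T_\mu$ of $h_\mu$ that is contained in all other feasible minimizers.

To see that this suffices, let $T^*$ be optimal with finite ratio $\lambda$. (If there is no finite ratio, every feasible set is optimal.) The function $C(\bar X,X)-\lambda g(X)$ is nonnegative on feasible sets and vanishes at $T^*$. It differs by a constant from $h_\mu$ with $\mu=\lambda(1-b^2)$, so it vanishes at $T_\mu$ too. Since $T_\mu\subseteq T^*$, we have $g(T_\mu)\ge g(T^*)>0$. Hence $T_\mu$ is optimal.

*The invariant.* We keep a flow on the arcs that respects the capacities $w$ but need not be conserved. Let $e(v)$ be the net outflow of $v$, and let $T$ be the set of nodes that can reach $t$ in the residual graph. The invariant is:

- $s\notin T$;
- $e(v)\le\mu q_v$ for all $v\ne s,t$, with equality when $v\in T$.

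For any feasible $X$ it gives

$$
C(\bar X,X)\ \ge\ -\sum_{v\in X}e(v)\ \ge\ -e(t)-\mu\, q(X\setminus\{t\}),
$$

that is, $h_\mu(X)\ge\mu q_t-e(t)$. Both inequalities are tight for $X=T$. If the first is tight for $X$, then no residual arc enters $X$, and so $T\subseteq X$. Thus $T=T_\mu$.

*The steps.* Start with $\mu=0$ and a maximum $s,t$-flow. In each step take a tree of shortest residual paths from the nodes of $T$ to $t$. Raise $\mu$ by $\delta$ and send $\delta q_v$ units from each $v\in T\setminus\{t\}$ to $t$ along the tree, with $\delta$ as large as the residual capacities allow. If $\delta$ is unbounded, then $T=T_\mu$ for all larger $\mu$ and we stop.

New residual arcs have both ends in $T$. So $T$ is unchanged until a tree arc saturates at the end of the step, and then it can only shrink. The invariant holds throughout, and fewer than $n$ different sets $T$ occur.

*Run time.* New residual arcs are reversals of tree arcs, so distances to $t$ never decrease. Between two saturations of an arc its reversal must be a tree arc, which forces the distance of its tail up by at least two. There are therefore $O(mn)$ steps. Given the tree, a step takes $O(n)$ time, using the subtree sums of $q$.

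The tree is maintained as in Even and Shiloach (1981). Each node other than $t$ has a label, initially its distance to $t$, and a pointer into its list of incident arcs. It advances the pointer until it finds a residual arc to a node whose label is one less. At the end of the list it raises its label and starts over, and at label $n$ it leaves $T$. A node is reexamined when its tree arc saturates or a neighbor's label rises. A skipped arc cannot become usable before the node's own label rises, so labels remain lower bounds on distances. They are exact once all pointers have stopped. Each list is scanned $O(n)$ times, for $O(mn)$ time in all.

For integer data, a step multiplies the common denominator of the flow values by an integer that is at most $q(V)$. All numbers therefore have polynomial length. Q.E.D.

**Remark 2.** Suppose a directed graph has equal incoming and outgoing weight at each node, as with the stationary weights $\pi_ip_{ij}$ of a Markov chain. Then $C(S,\bar S)=C(\bar S,S)$. The problem without seeds is then solved by Theorem 1, within its time bound, using the edge weights $(w_{ij}+w_{ji})/2$.

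For a general directed graph without seeds, fix a node $a$ and apply Theorem 2 to the pairs $(a,v)$ and $(v,a)$ for all $v\ne a$. This takes $O(n^3m)$ time.

If the numerator is instead defined by the out-degree Laplacian, it equals $(1+b)\,[C(S,\bar S)+b\,C(\bar S,S)]$. For fixed $b$ this is the numerator of $r_b$ for the arc weights $(w_{ij}+b\,w_{ji})/(1+b)$, so the same methods apply.

## 5. Conclusions

On an undirected graph with nonnegative weights, the discrete Rayleigh ratio always has an optimal cut with an extreme set on one side. Hochbaum's theorem thus follows from one monotonicity observation and one short induction on minimum degree deletions. Flows enter only in the variants with prescribed seeds or general directed graphs.
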